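# CANE: Near-optimal Subgraph-level Training via Cut-aware Neighborhood Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a Graph Neural Network (GNN) on disjoint subgraphs saves memory and communication, but the discarded edges bias the gradient. SUGAR (Xue et al., 2022) states an $O(T^{-1/2}+M^{-1/2})$ bound on the squared gradient norm after $T$ epochs with $M$ partitions. This work proposes **c**ut-**a**ware **n**eighborhood **e**xpansion (CANE). Before training, each of the $K$ subgraphs in a partition receives at most $b$ extra nodes. No embeddings are ever exchanged. For analytic networks of any fixed depth and arbitrary partitions with cut parameter $\epsilon$, we prove the bound $O(1/T)+\epsilon^2[\tilde O(1/(MKb))+O(e^{-cb})]$, with constants independent of the graph size. For networks with $r$ Lipschitz derivatives, the last term becomes $\tilde O(b^{-r})$. Lower bounds on the gradient error show that both residual terms are optimal, up to logarithms and the constant $c$.

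## I. Introduction

Graph convolutional networks (GCNs) [2] compute the representation of a node from those of its neighbors. When a graph is too large for one device, this dependence forces a choice. Devices can exchange embeddings in every layer, which is expensive on slow links. They can also ignore the edges between them, which changes the objective.

SUGAR [1] takes the second route. It partitions the graph, optionally expands each subgraph to fill the available memory, and trains at the subgraph level. Its main theorem concerns a shared model trained on the average of $M$ block-diagonal adjacency matrices. It states that, with probability $1-\delta$,

$$\mathbb E_R\|\nabla\mathcal L(W_R)\|^2=O\Big(\frac1{\sqrt T}+\sqrt{\frac{\log(2/\delta)}M}\Big),\tag{1}$$

where $R$ is uniform on $[T]=\{1,\dots,T\}$.

This guarantee has three limitations. Its constant grows with the number of nodes. Its proof needs the partitions to be unbiased, and the statement fails without that extra hypothesis (Section III-B). Finally, it does not say what the expansion step achieves. Related analyses leave a residual error from the cut edges, or remove it using stored embeddings or a server that holds the whole graph.

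We determine how much of this error can be removed by a small *halo*, that is, a few nodes copied from other subgraphs. Our contributions are:

- **A stronger convergence theorem.** For arbitrary partitions and analytic networks, we replace (1) by $O(1/T)+\epsilon^2[\tilde O(1/(MKb))+O(e^{-cb})]$. Halos of $O(\log(MK))$ nodes thus suffice to double both exponents in (1). The bound is already informative for $M=1$.
- **Rates for every order of smoothness.** With $r\ge1$ Lipschitz derivatives, the exponential term becomes $\tilde O(b^{-r})$. The exponent does not depend on the depth. A weaker bound covers activations that are only Lipschitz.
- **Matching lower bounds.** No sum of local computations on feature-independent halos has essentially smaller gradient error, for any $M$, $K$, $b$ and $\epsilon$.

Section II reviews earlier work. Section III gives the method and its guarantees, Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendices.

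## II. Related Work

Three lines of research bear on our results.

### A. Training on partitioned graphs

Ramezani et al. [3] bound model averaging without cut edges by $O((KT)^{-1/2})$ plus a residual that does not decrease with $T$. They remove it by server steps on full neighborhoods. Grappa [4] exchanges only gradients and repartitions the graph. Its asymptotic unbiasedness result models a node's gradient as an average of single-neighbor contributions, so it does not address a nonlinearity applied after aggregation. Storing a small sample of remote nodes was proposed by Angerd et al. [5]. We know of no earlier sharp relation between halo size and error.

### B. GNN training algorithms

Neighbor sampling gives biased gradients, as analyzed by Cong et al. [6]. VR-GCN [7], PipeGCN [8], LMC [9] and the federated method of Guo et al. [10] converge without a residual. They keep reading updated embeddings from outside the current batch or device, which our setting excludes.

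### C. Nested Monte Carlo and Bernoulli factories

A GCN gradient is a nested expectation. For smooth maps, plain nested sampling with fan-out $d$ has bias $O(1/d)$ [11]. A depth-$L$ tree with $b$ vertices therefore gives squared bias $O(b^{-2/L})$.

Multilevel Monte Carlo [12] improves the total cost [13], [14]. The closest general result is due to Şen, Hu and Kuhn [15], who estimate nested values and gradients to accuracy $\zeta$ with $\tilde O(\zeta^{-2})$ scenarios. Their truncation bias decays polynomially in the largest branching factor. We impose a hard cap on every tree, obtain bias exponentially small in that cap, and make the error proportional to the cut.

Several of our tools are borrowed:

- Nacu and Peres [18] discovered that analytic functions of a coin's bias can be simulated with exponential tails. Holtz, Nazarov and Peres [19] treat finite smoothness. Our analytic estimator is a multivariate, non-adaptive version of this idea. It uses randomized Chebyshev expansions, as in [20], and a classical contour bound for Krawtchouk polynomials (cf. [21]).
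- Our finite-order estimator combines a multilevel recursion [14], [16] with Richardson extrapolation (cf. [17]).
- The reduction to the cut uses a Doob transform. The lower bounds use Le Cam's method and moment matching [22].

## III. Our Proposed Method

### A. Problem Formulation

Let $A$ be the normalized adjacency matrix of a graph with $N$ nodes, features $X$ and labels $y_i$. An $L$-layer GCN and its loss are

$$H^{(0)}=X,\quad Z^{(l+1)}=AH^{(l)}W^{(l)},\quad H^{(l)}=\sigma(Z^{(l)}),\quad \mathcal L(W)=\frac1N\sum_i f(y_i,z_i^{(L)}).$$

We view $W$ as a vector in $\mathbb R^P$ and use Euclidean norms. We assume:

1. $A\ge0$ has row sums at most $\alpha$, and the entries of $X$ are bounded by $\beta$.
2. $\nabla\mathcal L$ is $\rho$-Lipschitz on the weight domain $\mathcal W=[-\beta,\beta]^P$.

Mean aggregation has $\alpha=1$ on every graph. For symmetric normalization, $\alpha$ is at most the square root of the ratio of the largest to the smallest degree.

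The network has **order $r$** if $\sigma$ and $f(y,\cdot)$ have derivatives of orders $0,\dots,r$ that are bounded and Lipschitz on each bounded set, uniformly in $y$. The hypotheses printed in [1] give order $0$, after subtracting the constant $f(y,0)$. The proof there also uses a Lipschitz $\sigma'$, which gives order $1$.

The network is **analytic** if $\sigma$ and $f(y,\cdot)$ have bounded holomorphic extensions near each compact real set, with neighborhood and bound uniform in $y$. This covers tanh, sigmoid, softplus, GELU and SiLU with cross-entropy loss.

Throughout, $C,c>0$ depend only on $L$, the layer widths, $\alpha,\beta,\rho$ and the regularity bounds. They do not depend on $N,K,M,b,T$ or the partitions.

**The cut parameter.** Put $Q=A/\alpha$. For a part $\mathcal V$ and a node $i\in\mathcal V$, define

$$\varphi_i^{(0)}=0,\qquad \varphi_i^{(l)}=\sum_{j\in\mathcal V}Q_{ij}\varphi_j^{(l-1)}+\sum_{j\notin\mathcal V}Q_{ij},\qquad \varphi(\mathcal V)=\frac1N\sum_{i\in\mathcal V}\varphi_i^{(L)}.\tag{2}$$

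Thus $\varphi_i^{(l)}\in[0,1]$ is the probability that the walk $Q$ leaves $\mathcal V$ within $l$ steps.

We are given $M$ arbitrary partitions $(\mathcal V_{m,1},\dots,\mathcal V_{m,K})$, which may all coincide. Set

$$\varphi_{m,k}=\varphi(\mathcal V_{m,k}),\qquad \epsilon^2=\frac KM\sum_{m,k}\varphi_{m,k}^2 .$$

Always $\epsilon\le\sqrt K$, and $\epsilon\le1$ for equal parts. Let $\mathcal L_{SG,m}$ be the loss obtained by zeroing the entries of $A$ cut by partition $m$. If $\epsilon=0$, these losses equal $\mathcal L$, so we assume $\epsilon>0$.

As in the theorem of [1], one model is shared and local gradients are summed.

### B. Theoretical Basis

CANE adds one correction per subgraph to the block-diagonal gradient:

$$g(W)=\frac1M\sum_{m=1}^M\Big[\nabla\mathcal L_{SG,m}(W)+\sum_{k=1}^K\varphi_{m,k}\,\hat\theta_{m,k}(W)\Big].\tag{3}$$

The corrections $\hat\theta_{m,k}$ are constructed in Sections III-C and III-D.

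**Complexity Analysis.** Each correction reads the data of its own part and at most $b$ other feature vectors. These are chosen once, from $A$ and the partition alone. A device processes its $M$ subgraphs one at a time and sends one vector in $\mathbb R^P$ per epoch. We count stored nodes and communication, and do not optimize local arithmetic.

**Error Bound Analysis.** Let $\lambda_b=\log^{2L+2}(2b)/b$, and put

$$(V_b,B_b)=\begin{cases}(1/b,\ e^{-cb})&\text{for analytic networks},\\ (\lambda_b,\ \lambda_b^{\,r})&\text{for networks of order }r\ge1.\end{cases}$$

Write $\|Y\|_\psi=\inf\{t>0:\mathbb E\exp(\|Y\|^2/t^2)\le2\}$ for the sub-Gaussian norm.

**Lemma 1.** *For every $W\in\mathcal W$,*

$$\|g(W)-\mathbb Eg(W)\|_\psi^2\le \frac{C\epsilon^2V_b}{MK},\qquad \|\mathbb Eg(W)-\nabla\mathcal L(W)\|^2\le C\epsilon^2B_b .$$

*In particular, $\mathbb E\|g(W)-\nabla\mathcal L(W)\|^2\le C\epsilon^2\big(V_b/(MK)+B_b\big)$.*

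**Convergence Analysis.** The halos are reused in all epochs, so the iterates depend on them. To handle this, we evaluate $g$ at the nearest point $[W]$ of a fixed grid in $\mathcal W$, with covering radius at most $h=\epsilon/(MKb)$ and at most $(C/h)^P$ points. The update is

$$W_{t+1}=W_t-\rho^{-1}g([W_t]).\tag{4}$$

**Theorem 1.** *Let the network be analytic or of order $r\ge1$. Fix any $M$ partitions, any $b\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\log\frac{4MKb}{\epsilon\delta}$. With probability at least $1-\delta$ over the halos, the following holds for all $W_1$ and $T$ such that $W_1,\dots,W_{T+1}\in\mathcal W$:*

$$\mathbb E_R\|\nabla\mathcal L(W_R)\|^2\le\frac{2\rho\,[\mathcal L(W_1)-\min_{\mathcal W}\mathcal L]}{T}+C\mathcal E,\tag{5}$$

*where*

$$\mathcal E=\epsilon^2\Big(\frac{\Lambda}{MKb}+e^{-cb}\Big)\ \ \text{(analytic)},\qquad \mathcal E=\mathcal E_r=\epsilon^2\Big(\frac{\Lambda\lambda_b}{MK}+\lambda_b^{\,r}\Big)\ \ \text{(order }r).$$

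*For order $0$, a variant using difference quotients satisfies (5) with $\mathcal E=\mathcal E_1+\sqrt{\mathcal E_1}$.*

*If each step is projected onto $\mathcal W$, no condition on later iterates is needed. Then (5) holds with $8\rho$ in place of $2\rho$ for the gradient mapping $\rho\big(W-\Pi_{\mathcal W}(W-\nabla\mathcal L(W)/\rho)\big)$.*

Bounded weights are also required by the lemmas of [1].

*Remark.* Some correction is necessary. Take two adjacent nodes, $K=2$, one layer, and all entries of $A$ equal to $1/2$. Let $X=(1,0)^\top$, $y=(0,1)$ and $f(y,z)=y(1+\sin z)$. The only partition separates the nodes, so $\mathcal L_{SG}$ is constant however the blocks are normalized. Descent from $w=0$ never moves, although $\mathcal L'(0)=1/4$. All hypotheses of Theorem 1 in [1] hold, yet (1) fails. The Hoeffding step in its proof requires the block-diagonal matrices to have mean $A$.

### C. Subgraph Expansion

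Fix a part $\mathcal V$ with $\varphi(\mathcal V)>0$; other parts need no correction. We express its missing gradient as $\varphi(\mathcal V)$ times a bounded nested mean.

**a) Node values.** Let $u_i^{(l)}=(h_i^{(l)},\partial h_i^{(l)}/\partial W)$ for $l<L$, and let $u_i^{(L)}=\nabla_Wf(y_i,z_i^{(L)})$. Pad these vectors to a common dimension $p$. The chain rule gives maps $\Psi_{l,i}$ with

$$u_i^{(l)}=\Psi_{l,i}\Big(\sum_jQ_{ij}u_j^{(l-1)}\Big).$$

They depend only on $W$ and, for $l=L$, on $y_i$. The device can compute the block-diagonal counterparts

$$\tilde u_i^{(0)}=u_i^{(0)},\qquad \tilde v_i^{(l)}=\sum_{j\in\mathcal V}Q_{ij}\tilde u_j^{(l-1)},\qquad \tilde u_i^{(l)}=\Psi_{l,i}(\tilde v_i^{(l)}).$$

Since $Q$ is substochastic, induction on $l$ puts all these values and arguments in a cube independent of the graph. For finite order, we multiply each $\Psi_{l,i}$ by a fixed smooth, compactly supported function equal to one on that cube. This changes none of the values.

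**b) The correction system.** A *nested system* has states at levels $0,\dots,L+1$. A state $s$ at level $0$ has a given value $u_s$. A higher state has a distribution $\pi_s$ on the preceding level and a map $\Phi_s$. Its value is

$$u_s=\Phi_s(v_s),\qquad v_s=\mathbb E_{s'\sim\pi_s}u_{s'}.$$

We use four kinds of states.

- *Null states* have value zero and map zero, and move to null states.
- *Full states* $(l,j)$ exist for $l<L$ and every node $j$. At level $0$ the value is $u_j^{(0)}$. Otherwise the map is $\Psi_{l,j}$, and the state moves to $(l-1,j')$ with probability $Q_{jj'}$. The remaining probability goes to a null state.
- *Difference states* $\langle l,i\rangle$ exist for $i\in\mathcal V$ with $\phi=\varphi_i^{(l)}>0$. Such a state moves to $\langle l-1,j\rangle$ with probability $Q_{ij}\varphi_j^{(l-1)}/\phi$ for $j\in\mathcal V$. It moves to $(l-1,j)$ with probability $Q_{ij}/\phi$ for $j\notin\mathcal V$. Its map is
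$$\Phi(v)=\big[\Psi_{l,i}(\tilde v_i^{(l)}+\phi v)-\Psi_{l,i}(\tilde v_i^{(l)})\big]/\phi.\tag{6}$$
- The *root*, at level $L+1$, has the identity map. It moves to $\langle L,i\rangle$ with probability $\varphi_i^{(L)}/(N\varphi(\mathcal V))$.

By (2), these are probability distributions. They describe a walk conditioned to cross the cut. The device can evaluate every map itself, and needs remote data only at level $0$.

Call a system *analytic* if every cube has a complex neighborhood on which all $\Phi_s$ are holomorphic with a common bound. Say it has *order $r$* if $\|\Phi_s(0)\|\le C$ and $\Phi_s,\dots,D^{r-1}\Phi_s$ are $C$-Lipschitz on $\mathbb R^p$.

**Proposition 1.** *The root value $\theta$ satisfies*

$$\varphi(\mathcal V)\,\theta=\frac1N\sum_{i\in\mathcal V}\big(u_i^{(L)}-\tilde u_i^{(L)}\big).$$

*If the network is analytic, or of order $r\ge1$, so is the system. Its bounds are uniform in the graph, the part, the data and $W\in\mathcal W$.*

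Dividing by a small escape probability in (6) therefore costs no regularity. This gives the factor $\epsilon^2$ in both residual terms.

### D. Subgraph-level Local Training

It remains to estimate $\theta$ within the memory budget.

**Proposition 2.** *For every $b\ge1$, there is a random forest of states with at most $b$ vertices, whose law does not depend on $W$ or the data. The maps and leaf values on this forest determine an estimate $\hat\theta$ with*

$$\|\hat\theta-\mathbb E\hat\theta\|_\psi^2\le CV_b,\qquad \|\mathbb E\hat\theta-\theta\|^2\le CB_b .$$

For analytic systems, each vertex draws one Chebyshev term of its map and estimates it without bias from a random number of children. For finite order, we use a multilevel average followed by extrapolation. Both constructions are given in Appendix I. The halo consists of the nodes outside $\mathcal V$ that occur in the forest.

### E. Putting it all together

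**Algorithm 1 (CANE).**

1. Obtain $M$ partitions by any method, and compute the probabilities (2).
2. Draw the forest of Proposition 2 independently for each part. Copy the halo features to its device.
3. In epoch $t$, each device evaluates its terms of (3) at $[W_t]$.
4. Sum these terms, update by (4), and return to step 3.

## IV. Optimality and Scalability Analysis

### A. Lower Bounds

A *subgraph-level estimator* is any sum $\hat g=\sum_{m,k}\hat g_{m,k}$ in which $\hat g_{m,k}$ reads only the features of $\mathcal V_{m,k}$ and of at most $b$ other nodes. The halos and local functions may be jointly random. They may depend on the graph, partitions, labels, network and $W$, but are chosen without seeing $X$. Estimator (3) has this form.

**Theorem 2.** *Let $L,M,b\ge1$, $K\ge2$ and $\epsilon_0\in(0,1]$. Put $\ell=\min\{b,\log(2MK)\}$. For each regularity class there are an undirected graph, equal-size partitions with $\epsilon\in[\epsilon_0/5,\epsilon_0]$, an $L$-layer network and a weight $W$ with the following property. Every subgraph-level estimator satisfies, for some $X$ with entries $\pm1$,*

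$$\mathbb E\|\hat g-\nabla\mathcal L(W)\|^2\ge c\,\epsilon^2\times\begin{cases}\dfrac1{MKb}+e^{-C\sqrt{b\ell}}&\text{(analytic)},\\[2mm] \dfrac1{MKb}+(b\ell)^{-r}&\text{(order }r\ge1).\end{cases}$$

*The values $\alpha,\beta,\rho$ and the regularity bounds do not depend on $M,K,b,\epsilon_0$.*

### B. Memory Requirements

Since $\ell\le b$, Lemma 1 and Theorem 2 show that the optimal mean squared error for analytic networks is

$$\epsilon^2\Big[\Theta\Big(\frac1{MKb}\Big)+e^{-\Theta(b)}\Big].$$

Suppose we want root mean squared error $\zeta\epsilon$ for a small $\zeta$. A total halo budget $MKb$ of order $\zeta^{-2}$ is necessary, and is sufficient up to logarithms. Each individual halo needs:

- $\Theta(\log(1/\zeta))$ nodes for analytic networks, however large $M$ is;
- $\tilde\Theta(\zeta^{-2/r})$ nodes for order $r\ge1$, when $MK$ is polynomial in $1/\zeta$.

For comparison, the bias bound for plain nested sampling requires trees of size $\zeta^{-L}$ to reach accuracy $\zeta$.

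## V. Conclusion

We have shown that a small halo, drawn once, reduces the bias of an arbitrary partition exponentially for analytic networks, and at a depth-independent polynomial rate for finite smoothness. The resulting theorem improves the dependence of [1] on $T$, $M$ and $N$, and quantifies the effects of memory and cut size.

Our constants depend on the architecture and can be large, and we make no empirical claims. Theorem 2 concerns the gradient error of subgraph-level estimators, so it does not restrict methods that exchange further information. We do not claim that the order-$0$ rate is optimal.

## Appendix I. Theoretical Analysis

We prove Proposition 1, Proposition 2, Lemma 1 and Theorem 1, in this order.

### A. Notations

We use the following standard facts about the norm $\|\cdot\|_\psi$ [23, Sections 2.5–2.6]. They apply coordinatewise, with constants depending on $p$.

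1. $\|Y-\mathbb EY\|_\psi\le C\|Y\|_\psi$, and $\mathbb E\|Y\|^r\le C_r\|Y\|_\psi^r$.
2. Independent centered vectors satisfy $\|\sum_iY_i\|_\psi^2\le C\sum_i\|Y_i\|_\psi^2$.
3. $\Pr(\|Y\|>x)\le2\exp(-x^2/\|Y\|_\psi^2)$. Conversely, a tail bound $Ce^{-x^2/t^2}$ for all $x>0$ implies $\|Y\|_\psi\le C't$.

### B. Proof of Proposition 1

If $\varphi_i^{(l)}=0$, then (2) and induction give $u_i^{(l)}=\tilde u_i^{(l)}$. Also by induction, the full state $(l,j)$ has value $u_j^{(l)}$.

We claim that $s=\langle l,i\rangle$ has value $(u_i^{(l)}-\tilde u_i^{(l)})/\phi$, where $\phi=\varphi_i^{(l)}$. Assuming this at level $l-1$,

$$\phi v_s=\sum_{j\in\mathcal V}Q_{ij}\big(u_j^{(l-1)}-\tilde u_j^{(l-1)}\big)+\sum_{j\notin\mathcal V}Q_{ij}u_j^{(l-1)}=\sum_jQ_{ij}u_j^{(l-1)}-\tilde v_i^{(l)}.$$

Substitution in (6) proves the claim. Averaging at the root gives the stated identity.

For regularity, note that $z_i^{(l)}$ and its derivative $\dot z$ with respect to $W$ are linear functions of the argument of $\Psi_{l,i}$, with bounded coefficients. The map returns $(\sigma(z),\sigma'(z)\circ\dot z)$ for $l<L$, and $\partial_zf(y_i,z)\dot z$ for $l=L$.

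For order $r$, the cutoff therefore makes $\Psi_{l,i},\dots,D^{r-1}\Psi_{l,i}$ bounded and globally Lipschitz. The map (6) satisfies $\Phi(0)=0$ and

$$\operatorname{Lip}(D^j\Phi)\le\phi^j\operatorname{Lip}(D^j\Psi_{l,i})\le C,\qquad 0\le j<r.$$

In the analytic case, Cauchy's estimates bound $\Psi_{l,i}$ and $D\Psi_{l,i}$ uniformly near every cube. The representation

$$\Phi(v)=\int_0^1D\Psi_{l,i}\big(\tilde v_i^{(l)}+t\phi v\big)\,v\,dt$$

and the inequality $\phi\le1$ give the same property for (6). ∎

In particular, induction on the level shows that all values $u_s$ are bounded by a constant.

### C. Proof of Proposition 2: Analytic Systems

#### 1) A single Chebyshev polynomial

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$.

**Lemma 2.** *For $n\ge d\ge1$ there is a function $t_{d,n}:[-1,1]^n\to\mathbb R$ with $|t_{d,n}|\le(n+1)e^{d^2/n}$ such that*

$$\mathbb E\,t_{d,n}(Y_1,\dots,Y_n)=\mathsf T_d(\mathbb EY_1)$$

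*for all i.i.d. $Y_i\in[-1,1]$.*

*Proof.* Write $(1+z)^{n+d}(1-z)^{n-d}=\sum_j\gamma_jz^j$. For $x=\cos2\vartheta$,

$$\mathsf T_d(x)=\operatorname{Re}\big[(\cos\vartheta+i\sin\vartheta)^{n+d}(\cos\vartheta-i\sin\vartheta)^{n-d}\big]=\sum_{j=0}^na_j\binom nj\Big(\frac{1-x}2\Big)^j\Big(\frac{1+x}2\Big)^{n-j},$$

where $a_j=(-1)^j\gamma_{2j}/\binom nj$.

Define $t_{d,n}(x_1,\dots,x_n)=\mathbb E\,a_S$, where $S$ counts the minus signs among independent signs with means $x_1,\dots,x_n$. With i.i.d. inputs of mean $x$, the unconditional law of $S$ is binomial with parameter $(1-x)/2$. This proves unbiasedness.

On $|z|=\tau$ we have $|1+z|^2+|1-z|^2=2(1+\tau^2)$. The weighted AM–GM inequality gives

$$|1+z|^{n+d}|1-z|^{n-d}\le(1+\tau^2)^n\Big(1+\frac dn\Big)^{\frac{n+d}2}\Big(1-\frac dn\Big)^{\frac{n-d}2}\le(1+\tau^2)^ne^{d^2/n}.$$

Put $w=\tau^2/(1+\tau^2)$. Cauchy's estimate for $\gamma_{2j}$ yields

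$$|a_j|\binom njw^j(1-w)^{n-j}\le e^{d^2/n}.$$

Let $w\to j/n$. Then $j$ is a mode of the binomial law, so its probability is at least $1/(n+1)$. Hence $|a_j|\le(n+1)e^{d^2/n}$. ∎

We set $t_{0,0}=1$.

#### 2) Multiple layers

We construct, for each level-$l$ state $s$, an unbiased estimate $Y_s$ of $u_s$ with coordinates bounded by a constant $D_l>0$. Its tree size has a finite exponential moment and a law depending only on $l$. At level $0$, take $Y_s=u_s$.

Suppose this is done at level $l-1$, and put $D=D_{l-1}$. For some $\varrho>1$, all functions

$$(z_1,\dots,z_p)\mapsto\Phi_s\big(D(z_1+z_1^{-1})/2,\dots,D(z_p+z_p^{-1})/2\big)$$

are holomorphic and uniformly bounded near $\{\varrho^{-1}\le|z_a|\le\varrho\text{ for all }a\}$. They are invariant under each inversion $z_a\mapsto z_a^{-1}$. Their Laurent expansions and Cauchy's estimates give, on $[-D,D]^p$,

$$\Phi_s(v)=\sum_{\kappa\in\mathbb N_0^p}c_{s,\kappa}\prod_{a=1}^p\mathsf T_{\kappa_a}(v_a/D),\qquad \|c_{s,\kappa}\|\le C\varrho^{-|\kappa|},$$

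where $|\kappa|=\sum_a\kappa_a$.

Choose an integer $J\ge1$ with $e^{1/J}\le\varrho^{1/4}$. Draw $\kappa$ with probability

$$\Pr(\kappa)=(1-\varrho^{-1/2})^p\varrho^{-|\kappa|/2}.$$

For each $a$, draw $J\kappa_a$ independent children from $\pi_s$ and estimate their values independently. Let $\mathbf Y_a$ list the $a$-th coordinates of those estimates. Return

$$Y_s=\frac{c_{s,\kappa}}{\Pr(\kappa)}\prod_{a=1}^pt_{\kappa_a,J\kappa_a}(\mathbf Y_a/D).$$

Lemma 2 gives $\|Y_s\|\le C\prod_a(J\kappa_a+1)\varrho^{-\kappa_a/4}$, which is bounded by a constant $D_l$.

Given $\kappa$, the factors are independent with means $\mathsf T_{\kappa_a}((v_s)_a/D)$. Summing over $\kappa$ gives $\mathbb EY_s=\Phi_s(v_s)=u_s$.

The tree sizes $S_l$ satisfy

$$\mathbb Ee^{tS_l}=e^t\,\mathbb E\big[(\mathbb Ee^{tS_{l-1}})^{J|\kappa|}\big].$$

This is finite for small $t>0$, because $|\kappa|$ has exponential tails. The induction is complete. Since $\varrho$ and $J$ are uniform, the law of the tree does not depend on $W$ or the data.

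#### 3) Enforcing the budget

Fix $t>0$ with $\mathbb Ee^{tS_{L+1}}\le2$, and draw $n=\lfloor tb/2\rfloor$ independent trees from the root. If $n\ge1$ and their total size is at most $b$, return their average. Otherwise discard them and return zero.

If $n=0$, then $b$ is bounded and the claims are immediate. If $n\ge1$, the probability of exceeding the budget is at most $2^ne^{-tb}\le e^{-tb/2}$. The estimates are bounded, so the bias is at most $Ce^{-tb/2}$.

Moreover, $\|\hat\theta-\theta\|\le C_1$ always. For $x\le C_1$, Hoeffding's inequality gives

$$\Pr(\|\hat\theta-\theta\|>x)\le2pe^{-cnx^2}+e^{-tb/2}\le(2p+1)e^{-c'bx^2}.$$

Facts 3 and 1 now give $\|\hat\theta-\mathbb E\hat\theta\|_\psi^2\le C/b$. ∎

### D. Proof of Proposition 2: Systems of Order $r$

By Lagrange interpolation, there are $c_1,\dots,c_r$ such that $\sum_qc_qF(1/q)=F(0)$ for every polynomial $F$ of degree less than $r$.

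We define estimates $U_s(n)$ for $n\ge0$, with $U_s(-1)=0$. At level $0$, put $U_s(n)=u_s$. At higher levels, form

$$\hat v=\sum_{j=0}^n\frac1{2^{n-j}}\sum_{a=1}^{2^{n-j}}\big[U_{s_{j,a}}(j)-U_{s_{j,a}}(j-1)\big].\tag{7}$$

Here the states $s_{j,a}\sim\pi_s$ are independent, and every recursive call uses fresh randomness. With independent copies $\hat v_1,\dots,\hat v_r$, return

$$U_s(n)=\sum_{q=1}^rc_q\,\Phi_s\Big(\frac{\hat v_1+\dots+\hat v_q}q\Big).$$

Each call is one vertex of the tree. Put $e_l(n)=(n+1)^{l/2}2^{-n/2}$. We prove by induction that, at level $l$,

$$\text{size}\le C(n+1)^l2^n,\qquad \|U_s(n)-u_s\|_\psi\le Ce_l(n),\qquad \|\mathbb EU_s(n)-u_s\|\le Ce_l(n)^r.\tag{8}$$

The case $l=0$ is immediate.

*Size.* The tree has at most $1+2r\sum_{j\le n}2^{n-j}C(j+1)^{l-1}2^j$ vertices. This gives the first bound.

*Deviation.* A bracket of index $j$ in (7) has $\psi$-norm at most $Ce_{l-1}(j)$. For $j\ge1$, this follows by conditioning on $s_{j,a}$ and subtracting its value from both terms. For $j=0$, we also use that values are bounded. Facts 1 and 2 give

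$$\|\hat v-\mathbb E\hat v\|_\psi^2\le C\sum_{j\le n}2^{j-n}(j+1)^{l-1}2^{-j}\le Ce_l(n)^2 .$$

The expectation of (7) telescopes, so

$$\|\mathbb E\hat v-v_s\|\le Ce_{l-1}(n)^r.\tag{9}$$

The sequence $e_{l-1}(n)$ is bounded, so (9) is also at most $Ce_l(n)$. Since $\Phi_s$ is Lipschitz and $\sum_qc_q=1$, the second bound in (8) follows.

*Bias.* Let $\xi_q=q^{-1}\sum_{a\le q}(\hat v_a-\mathbb E\hat v)$. Expand $\Phi_s$ about $\mathbb E\hat v$ through degree $r-1$. The expected remainder is at most $C\,\mathbb E\|\xi_q\|^r\le Ce_l(n)^r$.

For $1\le j<r$, group the terms of $\xi_q^{\otimes j}$ according to which copy indices coincide:

$$\mathbb E\,\xi_q^{\otimes j}=q^{-j}\sum_{\mathcal P}q(q-1)\cdots(q-|\mathcal P|+1)\,\mathsf M_{\mathcal P}.$$

The sum runs over set partitions of $[j]$, and the tensors $\mathsf M_{\mathcal P}$ do not depend on $q$. They vanish when $\mathcal P$ contains a singleton. In all remaining terms $|\mathcal P|\le j/2$.

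The expression is therefore a polynomial in $1/q$, of degree less than $r$ and with no constant term. The weights $c_q$ annihilate it. Hence $\|\mathbb EU_s(n)-\Phi_s(\mathbb E\hat v)\|\le Ce_l(n)^r$, and (9) completes the induction.

At the root, take the largest $n$ for which the size bound in (8) is at most $b$. Then $n\le\log_2b$ and $2^{-n}\le C(n+2)^{L+1}/b$. Thus $e_{L+1}(n)^2\le C\lambda_b$, as required. If no such $n$ exists, then $b$ is bounded and we return zero. ∎

### E. Gradients of Multi-layer GCN: Proof of Lemma 1

By Proposition 1, for every $m$,

$$\nabla\mathcal L=\nabla\mathcal L_{SG,m}+\sum_k\varphi_{m,k}\theta_{m,k}.$$

Thus $g-\nabla\mathcal L=M^{-1}\sum_{m,k}\varphi_{m,k}(\hat\theta_{m,k}-\theta_{m,k})$. The forests are independent, so Proposition 2 and Fact 2 give

$$\|g-\mathbb Eg\|_\psi^2\le\frac{CV_b}{M^2}\sum_{m,k}\varphi_{m,k}^2=\frac{C\epsilon^2V_b}{MK}.$$

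Cauchy–Schwarz gives $M^{-1}\sum_{m,k}\varphi_{m,k}\le\epsilon$, which proves the bias bound. ∎

### F. Convergence Analysis: Proof of Theorem 1

The logarithm of the grid size is at most $C\Lambda$. By Lemma 1, Fact 3 and a union bound, with probability at least $1-\delta$ we have $\|g-\nabla\mathcal L\|^2\le C\mathcal E$ at every grid point.

Rounding changes $\nabla\mathcal L$ by at most $\rho h$, and $h^2\le C\mathcal E$. On this event,

$$\sup_{W\in\mathcal W}\|g([W])-\nabla\mathcal L(W)\|^2\le C\mathcal E.\tag{10}$$

Let $e_t=g([W_t])-\nabla\mathcal L(W_t)$. Smoothness and (4) give

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac1{2\rho}\|\nabla\mathcal L(W_t)\|^2+\frac1{2\rho}\|e_t\|^2 .$$

Summing over $t\le T$ and using (10) proves (5).

*Projected steps.* Let $G_t=\rho(W_t-W_{t+1})$. The projection inequality gives $\langle g([W_t]),G_t\rangle\ge\|G_t\|^2$. Hence

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac{\|G_t\|^2}{2\rho}+\frac{\|e_t\|\|G_t\|}{\rho}\le\mathcal L(W_t)-\frac{\|G_t\|^2}{4\rho}+\frac{\|e_t\|^2}\rho .$$

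Projection is nonexpansive, so the true gradient mapping has squared norm at most $2\|G_t\|^2+2\|e_t\|^2$. Summation gives the claim.

*Order $0$.* Omit the derivatives from the node values, and put $u_i^{(L)}=f(y_i,z_i^{(L)})$. The maps $\Psi_{l,i}$ are then Lipschitz after the cutoff. The preceding proofs, with $r=1$, give an estimate $\hat{\mathcal L}$ of the loss that obeys the bounds of Lemma 1.

Use the uniform grid in $\mathcal W$ with spacing $\eta=2\beta/\lceil2\beta\mathcal E_1^{-1/4}\rceil$. Since $\mathcal E_1\ge c\epsilon^2/b$, the logarithm of its size is at most $C\Lambda$. With probability at least $1-\delta$, therefore, $|\hat{\mathcal L}-\mathcal L|^2\le C\mathcal E_1$ on the whole grid.

Estimate each partial derivative by the difference quotient of $\hat{\mathcal L}$ between $[W]$ and an adjacent grid point. By smoothness of $\mathcal L$, the squared gradient error is at most

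$$C(\mathcal E_1/\eta^2+\eta^2)\le C(\mathcal E_1+\sqrt{\mathcal E_1}).$$

This replaces (10), and the rest of the proof is unchanged. ∎

## Appendix II. Proof of Theorem 2

### A. The Instances

All $M$ partitions coincide. Each part has $nd$ nodes, where $d=\lceil1/\epsilon_0\rceil$ and $n$ is large.

Group the parts into $K'=\lfloor K/2\rfloor$ pairs, each with a left and a right part. Each paired part has $n$ *active* nodes, with label $1$. All other nodes are isolated and have label $0$. The active nodes form disjoint cliques, each split evenly between the two parts of a pair.

With self-loops and symmetric normalization, $A$ averages over each clique. Thus $\alpha=1$ and $A^L=A$. Each active node has $\varphi_i^{(L)}=1-2^{-L}$, so

$$\epsilon=\sqrt{2K'/K}\,(1-2^{-L})/d\in[\epsilon_0/5,\epsilon_0].$$

The fraction of active nodes is $a=2K'/(Kd)\ge2\epsilon/3$.

Let $\sigma$ be the identity, and let $f(y,z)=y\int_0^z\chi$ for a function $\chi$ chosen below. The features are $x_j=(s_j,1)$ with $s_j=\pm1$, and $s_j=1$ on inactive nodes. Take $\beta=2$, $W^{(0)}=(1,0)^\top$, and all later weights equal to the scalar $1$.

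The derivative of $\mathcal L$ in the second entry of $W^{(0)}$ is

$$F=a\cdot\operatorname*{average}_{\text{cliques}}\ \chi(\text{mean of the signs in the clique}).$$

Let $\hat F$ be the corresponding coordinate of $\hat g$. We prove the two terms of the lower bound on separate instances. Choosing the instance with the larger bound then gives at least half their sum.

### B. The Term $1/(MKb)$

Let every clique be a single edge, and take $\chi(z)=z^2$. Then $F$ is $a$ times the average of $(1+ss')/2$ over edges with endpoint signs $s,s'$.

Put $\tau=1/(4\sqrt{MKb})$. Under the priors $\mathbb P_\pm$, the edges are independent, each sign is uniform, and $\mathbb E_\pm[ss']=\pm\tau$. Let $F_\pm=a(1\pm\tau)/2$.

Condition on the estimator's randomness. Let $\mathcal J$ be the set of edges meeting some halo, so $|\mathcal J|\le MKb$. Each local term reads at most one endpoint of every edge outside $\mathcal J$. Under either prior, these endpoints are independent uniform signs.

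By additivity, the conditional expectation $\bar F$ of $\hat F$ given the signs on $\mathcal J$ is therefore the same function under both priors.

The two laws on $\mathcal J$ have Kullback–Leibler divergence

$$|\mathcal J|\,\tau\log\frac{1+\tau}{1-\tau}\le3|\mathcal J|\tau^2\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Also $(x-F_+)^2+(x-F_-)^2\ge a^2\tau^2/2$ for every $x$. Jensen's inequality thus gives

$$\tfrac12\sum_\pm\mathbb E_\pm(\hat F-F_\pm)^2\ge\tfrac12\sum_\pm\mathbb E_\pm(\bar F-F_\pm)^2\ge a^2\tau^2/8 .$$

Finally, $\mathbb E_\pm(F-F_\pm)^2\le a^2/(4n)$. For $n\ge8/\tau^2$, the average of $\mathbb E_\pm(\hat F-F)^2$ is therefore at least $a^2\tau^2/32$.

Averaging over the estimator's randomness shows that some fixed $X$ has mean squared error at least $c\epsilon^2/(MKb)$.

### C. The Halo-size Term

Now let the $2n$ active nodes of each pair form one clique. Give all left parts the same sign vector $s\in\{\pm1\}^n$, and all right parts the same vector $s'$. Write $\bar s,\bar s'$ for their means. Set

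$$q=\min\{b+1,\lceil\log_2(MK)\rceil+9\},\qquad \tau=\sqrt{\frac q{6b}}<1,\qquad \omega=\frac{q\pi}\tau=\pi\sqrt{6bq}.$$

Take $\chi(z)=\gamma\cos(2\omega z)$, with $\gamma=(2\omega)^{-r}$ for order $r$ and $\gamma=e^{-2\omega}$ in the analytic case. In the first case, the derivatives of $\chi$ through order $r$ are bounded by $1$. In the second, $|\chi|\le1$ on $|\operatorname{Im}z|\le1$. The regularity bounds and $\rho$ are thus uniform, and

$$F(s,s')=a\gamma\operatorname{Re}\big(e^{i\omega\bar s}e^{i\omega\bar s'}\big).$$

Let $\mu_x$ be the law of $n$ independent signs of mean $x$. Define the signed measure

$$\Gamma=\sum_{j=0}^qw_j\,\mu_{j\tau/q},\qquad w_j=(-1)^j2^{-q}\binom qj .$$

For a monomial $s_I=\prod_{i\in I}s_i$, we have $\Gamma(s_I)=\sum_jw_j(j\tau/q)^{|I|}$. This vanishes for $|I|<q$, and always has absolute value at most $\tau^{|I|}$.

Also $|\mu_x(e^{i\omega\bar s})-e^{i\omega x}|\le\omega/\sqrt n$ and $e^{i\omega j\tau/q}=(-1)^j$. For $n\ge(16\omega)^2$, it follows that

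$$|\Gamma(e^{i\omega\bar s})-1|\le1/16.\tag{11}$$

Condition again on the estimator's randomness. The active nodes of each halo determine an index set $I_{m,k}\subseteq[n]$ of size at most $b$. Let $\mathcal I$ be the family of all subsets of these sets, and put

$$\Xi(s)=\sum_{I\in\mathcal I}\Gamma(s_I)\,s_I .$$

If $q=b+1$, then $\Xi=0$. Otherwise, orthonormality of the monomials under $\mu_0$ gives

$$\|\Xi\|_{L^2(\mu_0)}^2\le MK\sum_{j\ge q}\binom bj\tau^{2j}\le MK\sum_{j\ge q}(e/6)^j\le2^{-8}.\tag{12}$$

The measure $\Gamma'=\Gamma-\Xi\mu_0$ annihilates every $s_I$ with $I\in\mathcal I$. It therefore annihilates every function of the coordinates in a single $I_{m,k}$.

Each local term reads at least one of the two vectors $s,s'$ only through such a set. Consequently,

$$(\Gamma'\otimes\Gamma')(\hat F)=0 .$$

On the other hand, (11) and (12) give $|\Gamma'(e^{i\omega\bar s})-1|\le1/8$. Hence

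$$(\Gamma'\otimes\Gamma')(F)=a\gamma\operatorname{Re}\big[\Gamma'(e^{i\omega\bar s})^2\big]\ge a\gamma/2 .$$

Let $\nu=\frac12\big(\mu_0+\sum_j|w_j|\mu_{j\tau/q}\big)$. This probability measure does not depend on the estimator's randomness. Both $|d\Gamma/d\nu|$ and $d\mu_0/d\nu$ are at most $2$. By (12), $\|d\Gamma'/d\nu\|_{L^2(\nu)}\le3$.

Cauchy–Schwarz now gives

$$\|F-\hat F\|_{L^2(\nu\otimes\nu)}\ge a\gamma/18 .$$

Square this inequality and average over the estimator's randomness. Some fixed $X$ then has $\mathbb E(F-\hat F)^2\ge c\epsilon^2\gamma^2$.

Since $\omega\le C\sqrt{b\ell}$, we have $\gamma^2\ge c(b\ell)^{-r}$ for order $r$, and $\gamma^2\ge e^{-C\sqrt{b\ell}}$ in the analytic case. ∎
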